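# The Size of Identifying Descriptions in Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entity with an ambiguous name can be singled out by a small piece of a shared graph. Guha and Gupta proposed a formula for the size of this piece. We prove upper and lower bounds for a fully shared graph $G(N,p)$ with $N^{-1+c}\le p\le 1/2$ and equally ambiguous descriptor names. We assume that the predicted size diverges and that the entity's ambiguity $A_x$ is $\Omega(\log(1/p))$ and $\omega(\log\log N)$. The upper bound holds for every candidate entity, the lower bound holds for almost every one, and their ratio is asymptotically at most $1+\log(1/p)/A_x$. Both involve a constraint that the earlier formula omits. With no names, that formula is asymptotically correct exactly when $\log(1/p)=o(\sqrt{\log N})$. With no names and $p=N^{-\alpha}$, for irrational $\alpha\in(0,1)$, it predicts a constant, whereas the true size is $(\frac{\alpha}{1-\alpha}+o(1))\log N/\log\log N$.

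## 1 Introduction

Suppose two libraries hold the same catalogue, in which many authors are called Maria Silva. One library can point to a particular author by saying that she wrote with a Chen and a Novak, who also wrote with each other. Each of the three names is ambiguous, but the configuration may occur only once.

Guha and Gupta [1] call this *reference by description*. They estimate the number of auxiliary entities required as

$$D=\frac{A_x}{F-\max(0,A_d-bF)}. \tag{1}$$

Here $A_x$ and $A_d$ are the ambiguities of the entity and of the auxiliary entities, $F$ is the information in one statement, and $b\le D/2$ is the number of statements linking auxiliary entities, per entity. Their derivation is approximate. It treats candidate descriptions as independent, ignores automorphisms, and assumes a supply of informative descriptions that are true of the entity.

This leaves several questions. Does a random graph provide that supply? Could a sender who inspects every description do better? Do rarer relations always give shorter descriptions?

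We answer them for Erdős–Rényi graphs, under the assumptions in the abstract. Formula (1) expresses the need for a description to be rare. There must also be enough *different* rare descriptions in the graph for each entity to have its own. Our bounds come from combining the two requirements. When few names are shared and the graph is sparse, the second can be stronger by an unbounded factor.

## 2 Background

The model is due to Guha and Gupta [1], following Guha [2]. Computational linguists have studied distinguishing subgraphs algorithmically [3]. Backstrom, Dwork and Kleinberg [4] used subgraphs of logarithmic size to re-identify members of anonymized networks.

Shiu, Cheng and Wang [5] show, under a density assumption, that a *randomly chosen* induced subgraph of $G(N,p)$ can be located once it has about $2\log N/h(p)$ nodes, where $h$ is binary entropy. Our sender chooses the subgraph, and can use far fewer nodes when $p$ is small. Rybicki, Verbitsky and Zhukovskii [6] obtain $O(\log N)$-bit node identifiers in our range of $p$. Their identifiers use exact degrees, which small subgraphs cannot express.

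Two works are closest in method. Barak et al. [7] match correlated random graphs, in certain density ranges, using a large family of individually rare subgraphs with $\Theta(\log N)$ nodes. Hershko and Zhukovskii [8] distinguish two independent copies of $G(N,N^{-\alpha})$ by a subgraph whose order is $O(\log N/\log\log N)$ in probability. They construct large families of balanced graphs by spreading chords around a cycle, following Ruciński and Vince [9].

We use both ideas. We also adapt the closure argument of Shelah and Spencer [10], and the counting of sequences of subgraphs used in upper tail estimates [11]. Our contribution is a pair of bounds for identifying individual nodes, with names, across dense and sparse graphs. Their leading constants match in the cases specified in Theorem 1.

## 3 Communication model

Logarithms are to base 2, and $\ell=\log N$. Parameters may depend on $N$, and *whp* means with probability tending to 1.

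1. The sender and receiver see the same graph $G\sim G(N,p)$, with $p\le 1/2$. We call its undirected edges *arcs*.
2. At least $N/2$ nodes bear a name, one each. Every name has exactly $2^{A_d}$ bearers.
3. The entity is known to lie in a set $T$ of $2^{A_x}$ nodes, for example its namesakes. The names and $T$ are fixed before $G$ is drawn.
4. A *description* has a root variable $0$, *descriptor* variables $1,\dots,D$ with prescribed names, and $L$ statements about distinct pairs of variables. Each statement asserts or denies an arc. Every descriptor occurs in a statement.
5. A *realization* maps the variables injectively to nodes. It sends the root into $T$, respects the names, and makes every statement true.
6. A description *fits* $x$ if some realization sends the root to $x$. It *identifies* $x$ if it fits $x$ and no other node.

Let $D(x)$ and $L(x)$ be the least numbers of descriptors and of statements in a description identifying $x$.

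## 4 Quantifying Sharing

### 4.1 Ambiguity and Salience

As in [1], the salience rate is $F=\log(1/p)$. Put $\beta=A_d/F$, the number of arcs needed to offset one ambiguous name.

Formula (1) gives the least $D$ with $DF\ge A_x$ and $(b+1)DF\ge A_x+DA_d$. With the best $b\le D/2$, its value is within 2 of

$$D_0=\max(A_x,2A_d)/F.$$

### 4.2 Variety

Roughly $2^{(D^2/2)h(2\beta/D)}/D!$ shapes have $D$ nodes and $\beta D$ arcs, and each node can take one of about $2^{\ell-A_d}$ names. This motivates defining, for $D\ge2\beta$, the *variety rate*

$$R(D)=\ell-A_d+\frac D2\,h\!\left(\frac{2\beta}{D}\right)-\log D. \tag{2}$$

Salience measures how much a statement excludes. Variety measures how many choices a descriptor offers.

## 5 Description size for unambiguous reference

**Problem Statement:** The sender may use any description of $x\in T$, of any shape, and has unlimited computation. We ask how many descriptors and statements she needs.

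Define, with $D$ ranging over the reals,

$$D^*=\min\{D\ge\max(1,D_0): D\,R(D)\ge A_x\},\qquad L^*=\frac{A_x+D^*A_d}{F}. \tag{3}$$

**Theorem 1.** *Fix $c,\epsilon\in(0,1)$ and suppose that*

$$N^{-1+c}\le p\le \tfrac12,\qquad A_x\ge cF,\qquad A_x/\log\ell\to\infty,\qquad D^*\to\infty. \tag{4}$$

*Put $\sigma=1$ if $\beta$ converges to an irrational number, and $\sigma=1+F/A_x$ otherwise. Then whp the following hold.*

*(a) Every $x\in T$ has an identifying description with at most $(1+\epsilon)\sigma D^*$ descriptors.*

*(b) At most $|T|^{1-\epsilon/2}$ nodes $x\in T$ have $D(x)\le(1-\epsilon)D^*$.*

*(c) Suppose also that $A_d\sim\ell$ or $A_d/(F+\log\ell)\to\infty$. Then the descriptions in (a) can be chosen with at most $(1+\epsilon)\sigma L^*$ statements, and all but $o(|T|)$ nodes of $T$ have $L(x)\ge(1-\epsilon)L^*$.*

The bounds match whenever $A_x/F\to\infty$ or $\beta$ has an irrational limit. In those cases the typical, average and maximum values of $D(x)$ are all $(1+o(1))D^*$. The appendix proves the theorem and the consequences below.

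### 5.1 Deep Descriptions

Assume (4). If there are $N^{\Omega(1)}$ names, or if $F=o(\sqrt\ell)$, then $D^*\sim D_0$. In these ranges the theorem establishes the optimized formula (1), up to the factor $\sigma$, against descriptions of every shape.

### 5.2 Purely Structural Descriptions

Here all nodes bear the same name and $T$ contains every node, so $A_x=A_d=\ell$. The estimate in [1] is $2\ell/F$.

**Corollary 2.** *Let $A_x=A_d=\ell$ and $N^{-1+c}\le p\le1/2$. Then (4) holds, and*

$$D^*\sim\begin{cases}
2\ell/F & \text{if } F=o(\sqrt\ell),\\[2pt]
\sqrt{2\ell/h(u)} & \text{if } F/\sqrt\ell\to z\in(0,\infty),\\[2pt]
\dfrac{F}{(1-F/\ell)\log(F^2/\ell)} & \text{if } F/\sqrt\ell\to\infty,
\end{cases}$$

*where $u\in(0,1)$ solves $2h(u)=z^2u^2$. If $p=N^{-o(1)}$, or $p=N^{-\alpha+o(1)}$ with $\alpha$ irrational, then whp almost every node has $D(x)\sim D^*$. Otherwise this holds up to a factor $1+F/\ell<2$.*

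So $2\ell/F$ is asymptotically correct only in the first range. At $p=N^{-\alpha}$ it equals $2/\alpha$, whereas

$$D^*\sim\frac{\alpha}{1-\alpha}\cdot\frac{\log N}{\log\log N}.$$

Higher salience therefore helps only up to a point. The smallest asymptotic size is $\sqrt{2\log N}$, attained at $F\sim\sqrt{8\log N}$. No nameless undirected graph on $N$ nodes, random or not, does asymptotically better for a positive fraction of its nodes.

### 5.3 Language vs Knowledge trade off

Let $p=N^{-\alpha}$ with $\alpha\in(0,1)$ irrational, and let $A_x=A_d=\ell-\kappa$ with $\kappa=o(\ell)$. There are about $2^\kappa$ names. Whp almost every $x\in T$ has

$$D(x)\sim\frac{\log N}{\kappa+(1/\alpha-1)\log\log N}.$$

Each descriptor contributes $\kappa$ bits through its name and $(1/\alpha-1)\log\log N$ bits through its position in the shape.

### 5.4 Non-identifying descriptions

The lower bound gives an anonymity guarantee against all shapes.

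**Corollary 3.** *Let $K\ge1$ and $A'=\log\lceil |T|/(K\ell)\rceil$. Suppose (4) holds with $A'$ in place of $A_x$, and let $D'$ be the corresponding value of $D^*$. Whp, for all but $o(|T|)$ nodes $x\in T$, every description with at most $(1-\epsilon)D'$ descriptors that fits $x$ also fits more than $K$ other nodes.*

## 6 Conclusion

In the range (4), description size is governed by variety as well as by ambiguity and salience. Several problems remain.

- We have not removed the factor $\sigma$ when $A_x=O(F)$ and $\beta$ has no irrational limit. It comes from rounding the number of arcs to an integer.
- The theorem does not cover bounded $D^*$ or $p=N^{-1+o(1)}$.
- We treat one undirected relation and identical views of the graph. The model of [1] also permits arc labels and differing views.
- The proof gives no efficient way to find or decode the descriptions.

## Appendix A: Derivation of Results

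### A.1 Preliminaries

We use four published results.

- **Janson's inequality** [12, Theorem 2.14]. Let $Z$ count the members of an indexed family of arc sets that are present in $G$. Let $\Delta$ sum the probability that both are present over ordered pairs sharing an arc, including equal pairs. Then $\Pr(Z\le \mathbb EZ/2)\le\exp(-(\mathbb EZ)^2/(8\Delta))$.
- **Sampling** [13]. A sum of independent hypergeometric variables with total mean $M$ is at most $M/2$ with probability at most $\exp(-M/8)$.
- **Expanders** (a consequence of [14]). There is $\chi\in(0,1)$ such that, for every even $q\ge4$, some cubic graph on $q$ nodes has second largest eigenvalue at most $3-\chi$. Replace each node by $t$ nodes and each arc by a complete bipartite graph. By the Laplacian eigenvalue bound, at least $\chi t|S|(1-|S|/(qt))$ arcs then leave any set $S$.
- **Enumeration** [15]. Given bounded degrees $d_i$ with sum $2E\to\infty$, the number of simple graphs with these degrees that avoid a given graph of bounded degree is $\Theta\big((2E)!/(E!\,2^E\prod d_i!)\big)$.

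It suffices to prove the theorem along a subsequence of every subsequence. We may thus assume that $A_d/\ell$, $\beta$ and $A_d/(F+\log\ell)$ have limits, possibly infinite, and that each case distinction below is settled for all $N$. We say there are *many names* if $\lim A_d/\ell<1$, and *few names* otherwise. Write

$$\kappa=\ell-A_d,\qquad g(D)=\tfrac D2h(2\beta/D)-\log D,\qquad R=\kappa+g.$$

With many names, $R(D)=\Omega(\ell)$ for $D\le4\ell$. Since $D_0\le2\ell$ and $D^*\to\infty$, we get $D^*=D_0$.

With few names, $\beta\ge1+c$ for large $N$, and $D_0=2\beta$. The function $g$ is increasing, because

$$g'(D)=-\tfrac12\log(1-2\beta/D)-\frac1{D\ln2}\ge\frac{\beta-1}{D\ln 2}.$$

Let $D\to\infty$ with $2\beta/D$ bounded away from 1. Then $g(D)\sim\frac D2h(2\beta/D)$ if $\beta\to\infty$, and $g(D)=(\beta-1)\log D+O(1)$ if $\beta$ is bounded. In both cases

$$g(D)=\Theta\big(\beta\log(D/\beta)\big)=\Omega(\log D). \tag{5}$$

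Hence $D^*\le4\ell$. If also $F=o(\sqrt\ell)$, then for any fixed $s>1$ the value $D=2s\beta$ gives $DR(D)=\Omega(\beta^2)\gg\ell$. So $D^*\sim2\beta$ in this case, which completes the claim in Section 5.1.

**Lemma 1.** *If $F\ge\ell^{1/3}$, then whp every set of $v\le\ell^2$ nodes spans at most $(1+\xi)v\ell/F$ arcs, where $\xi=\ell^{-1/4}$.*

*Proof.* For a given $v$, the failure probability is at most $N^v(\ell^4p)^{(1+\xi)v\ell/F}\le N^{-\xi v/2}$. Sum over $v\ge1$. ∎

### A.2 The Core of a Description

Give an asserted arc weight $F$ and a denied arc weight $\log\frac1{1-p}\le F$. Put $\tau=15\log\ell$.

**Lemma 2.** *Whp, every identifying description with at most $\ell^3$ descriptors has a restriction to a subset of its variables that identifies the same node, and whose number of descriptors $j$ and total weight $w$ satisfy*

$$jF\ge A_x-\tau,\qquad w\ge A_x-\tau+j(A_d-\tau). \tag{6}$$

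*Proof.* Put $a_0=A_x-\tau$, and $a_i=\max(0,A_d-\tau)$ for descriptors. For a set $S$ of variables, let $w(S)$ be the weight of the statements inside $S$, and let

$$\delta(S)=\sum_{i\in S}a_i-w(S).$$

Choose a largest minimizer $S$ of $\delta$ and call it the *core*. It contains every variable with $a_i=0$.

Fix an injective placement of $S$. We make $\ell^7$ attempts to place the other variables. In each attempt, variable $i\notin S$ receives a pool of $\lceil\ell^42^{a_i}\rceil$ eligible nodes. All pools can be made disjoint from each other and from the placement. Indeed, choose them in increasing order of $a_i$. Variable $i$ has $\ell^{15}2^{a_i}$ eligible nodes, and only $O(\ell^{14}2^{a_i})$ nodes are needed up to its turn.

In one attempt, let $Z$ count the choices from the pools that satisfy all statements not inside $S$. Two choices agreeing exactly on a set $J$ of variables share statements of weight $w(S\cup J)-w(S)\le\sum_{i\in J}a_i$. Therefore

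$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{J\ne\emptyset}\ell^{-4|J|}\le(1+\ell^{-4})^{\ell^3+1}-1\le\tfrac12.$$

The attempts involve disjoint sets of pairs, so they are independent. Fewer than two succeed with probability at most $(\ell^7+1)2^{-\ell^7}$. There are $2^{O(\ell^6)}$ descriptions and placements, so whp at least two attempts succeed for all of them.

Now let the description identify $x$. If $0\notin S$, restricting a realization to $S$ and extending it twice gives two different roots. Hence $0\in S$. Every realization of the core extends, so the core identifies $x$. Each of its descriptors occurs in one of its statements, by minimality of $\delta$ if $A_d>\tau$, and because $S$ contains all variables otherwise. Finally, $\delta(S)\le\delta(S\setminus\{0\})$ and $\delta(S)\le\delta(\emptyset)$ give (6). ∎

### A.3 Lower Bounds

We prove (b). Since $w\le\binom{j+1}2F$ and $\tau=o(A_x)$, Lemma 2 gives

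$$D(x)\ge(1-o(1))D_0-1\quad\text{for all }x\in T. \tag{7}$$

This suffices if $D^*\le(1+\epsilon)D_0$. Otherwise, Section A.1 shows that there are few names and $F\ge\ell^{1/3}$. Also $2\beta/D^*\le1/(1+\epsilon)$, and $D^*R(D^*)=A_x$ by continuity.

Suppose $D(x)=k\le(1-\epsilon)D^*$. Take an identifying description with $k$ descriptors and complete it, by stating what holds for every pair in one realization. It still identifies $x$, and by minimality of $k$ it is its own core. We count such descriptions up to isomorphism. Their names can be chosen in at most $2^{\kappa k}$ ways.

*Case $\beta\to\infty$.* By (7), $k\to\infty$. Denied arcs have total weight $O(k^2p)=o(1)$. So (6) and Lemma 1 show that the number of asserted arcs is $e=(1+o(1))\beta k$. Since $y\,h(a/y)$ increases with $y$,

$$\log\binom{\binom{k+1}2}{e}\le k\,\frac{k+1}2\,h\!\left(\frac{2e/k}{k+1}\right)\le k\,\frac{D^*}2\,h\!\left(\frac{2e/k}{D^*}\right)=(1+o(1))\,k\,g(D^*).$$

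*Case $\beta$ bounded.* Consider the graph of asserted arcs. By Lemma 1, a component with $v$ variables has at most $(\beta-1+o(1))v+1$ arcs outside a spanning tree. Orient these extra arcs arbitrarily. There are $2^{O(k+1)}$ choices for an unlabelled plane spanning forest, the position of the root variable, and the number of extra arcs leaving each variable. The number of choices for their other endpoints is at most

$$\prod_{\text{components}}v^{(\beta-1+o(1))v+1}\le2^{k+1}(D^*)^{(\beta-1+o(1))(k+1)}.$$

In both cases, for each $k$ and each number of arcs, there are at most $2^{(1+o(1))(k+1)R(D^*)}$ descriptions. The total is at most $\ell^{O(1)}2^{(1-\epsilon+o(1))A_x}$. Each identifies at most one node, which proves (b).

For the lower bound in (c), take a node with $D(x)>(1-\epsilon/2)D^*$. An identifying description with $L\le L^*=O(\ell^2)$ statements has at most $2L\le\ell^3$ descriptors. Its core has $j\ge D(x)$. Since $\tau=o(A_d)$ under the hypothesis of (c), inequality (6) gives $L\ge(1-\epsilon)L^*$.

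### A.4 Description Shapes

We turn to the upper bounds. We take $\epsilon\le1/3$ and prove them with $4\epsilon$ in place of $\epsilon$. Small positive constants $\zeta,\eta,\nu$ are chosen in that order.

From now on we use $2^{A_d}$ only as an upper bound on the number of bearers of a name. If there are many names and $A_d=O(F+\log\ell)$, then $D_0\to\infty$ forces $A_x/F\to\infty$ and $A_d=o(A_x)$. In that case replace $A_d$ by $A_x/2$, which leaves $D^*$ unchanged. No replacement occurs under the hypothesis of (c). We may now assume that $A_d/\log\ell\to\infty$, and that either $\beta\to\infty$ or there are few names.

Choose integers $k,L$ with

$$(1+3\epsilon)\sigma D^*\le k\le(1+4\epsilon)\sigma D^*,\qquad(1+\epsilon)A_x\le LF-kA_d\le(1+2\epsilon)\sigma A_x. \tag{8}$$

If $\sigma=1+F/A_x$ or $A_x/F\to\infty$, the interval for $L$ has length at least 1, so any $k$ in its range works. Otherwise the interval has length at least $\epsilon c$, and $\beta$ has an irrational limit. A bounded number of consecutive multiples of $\beta$ then meet every interval of that length modulo 1, so some $k$ works.

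We have $k=O(\ell)$. Put $\lambda=L/k$. Then

$$0\le\lambda F-A_d=O(A_x/k)=O(F),\qquad\lambda\sim\beta. \tag{9}$$

For a graph on $\{0,\dots,k\}$ and a set $S$ of descriptors, let $e(S)$ count the arcs inside $S\cup\{0\}$.

**Lemma 3.** *For some $k,L$ satisfying (8), there is a nonempty family $\mathcal H$ of graphs on $\{0,\dots,k\}$, each with $L$ arcs, with the following properties.*

*(S1) $e(S)\le\lambda|S|\big(1-\eta(1-|S|/k)\big)$ for every $S$.*

*(S2) The root has degree $r\ge\max(\eta k,(1+\epsilon)A_x/F)$, and either $r=k$ or $F\to\infty$. Each descriptor has degree $o(L)$ and is adjacent to at most $(1-\eta)r$ descriptors.*

*(S3) With few names, $\log(|\mathcal H|/k!)\ge(1-\epsilon/4)\,k\,g(k)$.*

*Proof when $\beta\to\infty$.* Put $t=\lfloor\zeta\beta\rfloor$. Since $2t\le\zeta D^*$, we can take $k$ divisible by $2t$. Join the root to all descriptors, and place on the descriptors the $3t$-regular expander of Section A.1. Call these arcs *fixed*.

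Give descriptor $i$ a *list* of $n=k/2-1-3t$ pairs that are not fixed arcs, each of the form $\{i,i+s\}$ with $1\le s<k/2$, indices taken modulo $k$. The lists are disjoint. Choose integers $d_i$, differing by at most 1, with sum $L-k-3tk/2$. A member of $\mathcal H$ consists of the fixed arcs and any $d_i$ pairs from list $i$, for each $i$.

We have $n=(1-O(\zeta))k/2$, $d_i=(1-O(\zeta))\beta$ and $k\ge2(1+3\epsilon)\beta$. So for small $\zeta$,

$$d_i\le(1-\epsilon)n. \tag{10}$$

Each descriptor therefore misses at least $\epsilon k/4$ others. As $r=k=o(L)$, (S2) follows.

The sum $\sum_{i\in S}d_i$ exceeds its proportional share by at most $\min(|S|,k-|S|)\le2|S|(1-|S|/k)$. Expansion gives

$$e(S)\le\lambda|S|-(\chi t/2-2)\,|S|(1-|S|/k).$$

Since $t\sim\zeta\lambda$, this proves (S1).

Finally, Stirling's formula gives

$$\log|\mathcal H|=\sum_i\log\binom n{d_i}\ge(1-O(\zeta))\,\frac{k^2}2\,h(2\beta/k),$$

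with an implied constant depending only on $\epsilon$. By (5), $\log k!=o(kg(k))$. This proves (S3).

*Proof when $\beta$ is bounded.* Now there are few names, $F=\Theta(\ell)$, and $\gamma=\lambda-1\ge c$. Join the descriptors in a cycle. We distribute the remaining arcs using a circle of circumference $\gamma k=L-k$, cut into $k$ half-open cells of length $\gamma$, one for each descriptor in order.

Put marks around the circle at spacing $1/2$. By averaging, they can be rotated so that at least a third lie in the middle thirds of cells. Delete $r=\lfloor\zeta k\rfloor$ of those marks, chosen at pairwise distance greater than $\gamma+1$. This is possible for small $\zeta$.

The remaining marks cut the circle into $r$ long segments of length 1, no two adjacent, and short segments of length $1/2$. Assign each segment to the cell containing its midpoint. A long segment gives its descriptor an arc to the root, and a short segment gives it a half-arc. All degrees of descriptors are bounded, and pairing the half-arcs will produce exactly $L$ arcs in total.

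Cut the cycle into an even number $q\in[\zeta k/2,\zeta k]$ of nearly equal blocks. For small $\zeta$, each block has three half-arcs away from its endpoints. Pair these according to a cubic expander on the blocks. Pair the other half-arcs in any way that gives a simple graph. Let $\mathcal H$ consist of the resulting graphs and all their relabellings fixing the root. Property (S2) is immediate.

For (S1), let a proper nonempty set $S$ consist of $u$ intervals of the cycle, and let $v$ paired arcs leave it. The segments assigned to an interval protrude beyond its cells by at most $\max(1/4,\,1/2-\gamma/3)$ at each end. So the segments assigned to $S$ have total length at most $\gamma|S|+(1-\eta_0)u$, where $\eta_0=\min(1/2,2c/3)$. The set $S$ contains $|S|-u$ arcs of the cycle. Hence

$$e(S)\le\lambda|S|-\eta_0u-v/2.$$

At most $2u$ blocks are split by $S$. If $q_1$ blocks lie inside $S$ and $q_2$ lie outside, expansion gives $v\ge(\chi/2)\min(q_1,q_2)-6u$. Blocks have bounded size, so $\min(|S|,k-|S|)=O(u+v)$. This proves (S1).

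The freely paired half-arcs form $E\ge(\gamma-3\zeta)k$ arcs. The enumeration theorem gives at least $k^E2^{-O(k)}$ graphs before relabelling. A graph of bounded degree has at most $2^{O(k)}$ Hamilton cycles with a chosen start and direction, so $|\mathcal H|\ge k!\,k^E2^{-O(k)}$. Since $g(k)\sim\gamma\log k$, (S3) follows for small $\zeta$. ∎

### A.5 The Supply of Descriptions

Fix $x\in T$. A *copy* is a pair $(H,\phi)$, where $H\in\mathcal H$ and $\phi$ is an injection sending $0$ to $x$ and the descriptors to named nodes. We also regard a copy as its image graph. It is *present* if all its arcs lie in $G$. Let $\mu$ be the expected number of present copies.

**Lemma 4.** *Fix a collection containing at least half of the copies. With probability at least $1-\exp(-2^{\Omega(A_x)})$, at least $\mu/4$ of its members are present.*

*Proof.* Let two independent uniformly chosen copies share $Y$ arcs and $j$ descriptor nodes. Put $Q=\mathbb E[p^{-Y}\mathbf 1_{Y\ge1}]$. In Janson's inequality, $\mathbb EZ\ge\mu/2$ and $\Delta\le\mu^2Q$. It therefore suffices to prove $Q\le2^{-\Omega(A_x)}$.

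Condition on the first copy. A given value $j\ge1$ has probability at most

$$\binom kj^2j!\,(3/N)^j\le(3k^2/N)^j, \tag{11}$$

and (S1) gives $Y\le\lambda j(1-\eta(1-j/k))$.

With many names, (9) gives $Q\le\sum_{j\ge1}(3k^22^{\lambda F}/N)^j=N^{-\Omega(1)}$. With few names, $\lambda F\sim\ell$, and the terms with $j\le k/2$ contribute at most

$$\sum_{j\ge1}\big(3k^22^{(1-\eta/2)\lambda F}/N\big)^j=N^{-\Omega(1)}.$$

It remains to treat few names and $j>k/2$. Condition also on the injection of the second copy, leaving its shape $H'$ random.

*Case $F\ge\ell^{1/3}$.* Write $j=k-s$ and $Y=L-f$. By (S1), $f\ge(1+\eta/2)\lambda s$. At most $k^{4f}$ shapes give this value of $Y$, since each is determined by $f$ removed and $f$ added pairs. By (11), the contribution is at most

$$\frac{3^kk!}{N^kp^L|\mathcal H|}\ \sum_{s\ge0}(k^2N)^s\sum_{f\ge(1+\eta/2)\lambda s}(k^4p)^f.$$

Since $k^4p=p^{1-o(1)}$ and $p^\lambda=N^{-1+o(1)}$, the double sum is $O(1)$.

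Monotonicity of $R$ and (8) give $kR(k)\ge(1+3\epsilon)\sigma A_x$, and hence $LF-kA_d\le(1-\epsilon/2)kR(k)$. By (S3),

$$\log\frac{N^kp^L|\mathcal H|}{k!}\ge k\kappa+(1-\tfrac\epsilon4)kg(k)-(LF-kA_d)\ge\tfrac\epsilon4\,kR(k).$$

As $R(k)\to\infty$, the factor $3^k$ is negligible. The contribution is $2^{-\Omega(A_x)}$.

*Case $F<\ell^{1/3}$.* Here $\beta\to\infty$, so $\mathcal H$ is the first family of Lemma 3. Let $J$ be the set of pairs that the second injection sends onto arcs of the first copy. Then $|J|\le\lambda j$. Let $J$ contain $f_0$ fixed arcs. For small $\zeta$, we have $f_0\le2\zeta L\le\lambda j/2$.

By (10), any $i$ non-fixed pairs all lie in $H'$ with probability at most $(1-\epsilon)^i$. Expanding $p^{-Y}=(1+(p^{-1}-1))^Y$ over subsets gives

$$\mathbb E_{H'}\,p^{-Y}\le p^{-f_0}\big(1+(1-\epsilon)(p^{-1}-1)\big)^{\lambda j-f_0}\le p^{-\lambda j}(1-\epsilon/2)^{\lambda j/2}.$$

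The contribution is thus at most

$$\sum_{j>k/2}\big(3k^22^{\lambda F-\ell}(1-\epsilon/2)^{\lambda/2}\big)^j.$$

By (9), $\lambda F-\ell\le O(\ell^{1/3})$, while $\lambda=\Omega(\ell^{2/3})$. The sum is therefore $2^{-\Omega(L)}$, and $L\ge\lambda A_x/F\ge A_x$. ∎

### A.6 Searching through candidate descriptions

To reach every node, we show that a sender whose description fails can try another, unrelated to her earlier failures.

Call a graph $W$ on nodes of $G$ *small* if it contains $x$ and has at most $k\log k$ nodes. A copy $(H,\phi)$ is *fresh* for $W$ if it meets $W$ only in $x$ and at least one of the following holds.

- (F1) None of its descriptor nodes shares a name with a node of $W$.
- (F2) No injection of the variables maps $(1-\nu)L$ or more arcs of $H$ onto arcs of $W$.

Given $W$, freshness does not depend on $G$.

**Lemma 5.** *Whp, for every $x\in T$ and every small subgraph $W$ of $G$, at least $\mu/4$ fresh copies are present.*

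*Proof.* There are $2^{\ell^{O(1)}}$ pairs $(x,W)$ with $W$ small, and $2^{\Omega(A_x)}$ exceeds every power of $\ell$. By Lemma 4, whp the conclusion holds for all pairs for which at least half of the copies are fresh. We show that whp these include all pairs with $W\subseteq G$.

Only an $o(1)$ fraction of copies meet $W$ outside $x$. With many names, the fraction violating (F1) is $O(k^32^{A_d}/N)=o(1)$.

With few names we use (F2). Only the part of an injection that maps into $W$ matters. The number of such partial maps is at most

$$(1+k\log k)^{k+1}=k!\,2^{O(k\log\log k)}.$$

Fix one, and let $J$ be the set of pairs it maps onto arcs of $W$. Call $H$ *close* to $J$ if at most $\nu L$ of its arcs lie outside $J$.

If $F\ge\ell^{1/3}$, Lemma 1 gives $|J|\le(1+o(1))L$. A close shape then differs from $J$ in at most $3\nu L$ pairs. By (5), for small $\nu$ the number of close shapes is at most

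$$2^{O(\nu L\log(k/(\nu\beta)))}\le2^{kg(k)/2}.$$

Summed over partial maps, this is $o(|\mathcal H|)$, by (S3) and (5).

If $F<\ell^{1/3}$, choose a small $\theta>0$, depending only on $\epsilon$, with $(1-\theta-h(\theta))(1+2\epsilon)>1$. Since $(k-1)F/2\ge(1+2\epsilon)\ell$, the expected number of $k$-sets with at most $\theta\binom k2$ non-adjacent pairs is at most

$$N^kp^{(1-\theta-h(\theta))\binom k2}=o(1).$$

So whp every such $J$ omits at least $\theta\binom k2$ pairs of descriptors. At most $2\zeta k^2$ pairs of descriptors are in no list. For $\zeta\le\theta/10$, at least $\theta k^2/4$ listed pairs therefore lie outside $J$.

Here $k=O(\beta)$ by Section A.1, so $d_i/n=\Omega(1)$. The number of these pairs in a uniform $H\in\mathcal H$ is a sum of independent hypergeometric variables with mean $\Omega(k^2)$. For small $\nu$, the shape is close with probability $2^{-\Omega(k^2)}$. Summing over partial maps again gives $o(1)$. ∎

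The *description of a copy* $C=(H,\phi)$ asserts the arcs of $H$ and gives descriptor $i$ the name of $\phi(i)$.

Let $C$ meet a small graph $W$ only in $x$. Call the arcs of $W\cup C$ *old* and all other pairs *new*. Put $\nu_1=\eta^2\nu/4$. An *obstacle* for $(W,C)$ is a graph of one of two kinds:

- a star joining a node of $T\setminus\{x\}$ to $\lceil(1-\nu)r\rceil$ descriptor nodes of $C$;
- an image of $H$ with at least $\nu_1L$ new arcs, under an injection that respects the names and sends the root into $T$.

**Lemma 6.** *(i) The sum of $p^{\#\text{new arcs}}$ over all obstacles for $(W,C)$ is at most $\pi=2^{-\Omega(A_x)}$, uniformly in $x,W,C$.*

*(ii) Suppose $W\cup C\subseteq G$, the copy $C$ is fresh for $W$, and its description does not identify $x$. Then $G$ contains an obstacle for $(W,C)$.*

*Proof.* (i) The leaves of a star can be chosen in at most $p^{-h(\nu)r}$ ways. If $r=k$, this is the entropy bound on a binomial coefficient. If $F\to\infty$, it follows from the bound $2^k\le2^{r/\eta}$.

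A star centred outside $C$ has only new arcs. By (S2), one centred in $C$ has at least $(\eta-\nu)r$ new arcs. For small $\nu$, stars therefore contribute at most

$$2^{A_x}p^{(1-\nu-h(\nu))r}+k\,p^{(\eta-\nu-h(\nu))r}=2^{-\Omega(A_x)}.$$

For the second kind, let $S$ be the set of descriptors sent into $W\cup C$, and put $j=|S|$. There are at most $2^{A_x}k^{3j}2^{(k-j)A_d}$ injections with a given $j$. The number of old arcs is at most

$$\min\{e(S),(1-\nu_1)L\}\le(1-\eta\nu_1/2)\lambda j.$$

To see this, use (S1) when $j\le(1-\nu_1/2)k$, and the second term otherwise. By (8), (9) and $A_d/\log\ell\to\infty$, the contribution is at most

$$2^{A_x+kA_d-LF}\sum_{j\ge0}\big(k^32^{(1-\eta\nu_1/2)\lambda F-A_d}\big)^j\le2\cdot2^{-\epsilon A_x}.$$

(ii) Take a realization with root $y\ne x$. If it has at least $\nu_1L$ new arcs, its image is an obstacle. Otherwise, let $S_1$ and $S_2$ be the sets of descriptors sent into $C-x$ and $W-x$, and put $u=\max(|S_1|,|S_2|)/k$.

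At most one descriptor is sent to $x$, and its degree is $o(L)$. Every old arc not touching $x$ comes from inside $S_1\cup\{0\}$ or $S_2\cup\{0\}$. By (S1),

$$(1-2\nu_1)L\le e(S_1)+e(S_2)\le L\big(1-\eta(1-u)\big).$$

Hence $u\ge1-\eta\nu/2$.

Suppose $S_2$ is the larger set. Then (F1) fails. Also, at least $(1-2\nu_1)L-e(S_1)\ge(1-\nu)L$ arcs are mapped onto arcs of $W$, so (F2) fails. This contradicts freshness.

So $S_1$ is the larger set. It contains at least $r-\eta\nu k/2\ge(1-\nu)r$ neighbours of the root. Their images give a star obstacle centred at $y$. ∎

**Proof of the upper bounds in Theorem 1.** Fix a constant $m$ with $(4\pi)^m\le2^{-2A_x}$. Fix $x\in T$ and put $W_0=\{x\}$. A *chain* is a sequence $C_1,O_1,\dots,C_m,O_m$ such that, for each $i$,

- $C_i$ is a copy meeting $W_{i-1}$ only in $x$;
- $O_i$ is an obstacle for $(W_{i-1},C_i)$;
- $W_i=W_{i-1}\cup C_i\cup O_i$.

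Every $W_i$ has $O(k)$ nodes, so it is small. Each $C_i$ adds exactly $L$ arcs to $W_{i-1}$. By Lemma 6(i), the expected number of chains with $W_m\subseteq G$ is at most $(\mu\pi)^m$.

Suppose that the conclusion of Lemma 5 holds and that no present copy has a description identifying $x$. By Lemma 6(ii), every partial chain in $G$ extends in at least $\mu/4$ ways. Then $G$ contains at least $(\mu/4)^m$ chains. By Markov's inequality, this has probability at most $(4\pi)^m\le2^{-2A_x}$.

Summing over $T$, we find that whp every $x\in T$ is identified by a description with $k$ descriptors and $L$ statements. By (8), $k\le(1+4\epsilon)\sigma D^*$ and $L\le(1+4\epsilon)\sigma L^*$. This completes (a) and (c). ∎

### A.7 Special Cases

*Purely structural descriptions.* Here $\kappa=0$ and $\beta=\ell/F$. Since $Dg(D)\le D^2/2$, we have $D^*\ge\sqrt{2\ell}$, so (4) holds. Section A.1 covers $F=o(\sqrt\ell)$.

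If $F\sim z\sqrt\ell$, then $D=2\beta/u$ gives $Dg(D)/\ell\to2h(u)/(z^2u^2)$. This limit decreases strictly from $\infty$ to $0$ on $(0,1)$, which gives the second formula. It is minimized at $u=1/2$, where $z^2=8$.

If $F/\sqrt\ell\to\infty$, then $y=D^*/\beta\to\infty$ and $D^*g(D^*)=\ell$. For $\beta\to\infty$ this reads $y\log y\sim F^2/\ell$. For bounded $\beta$ it reads $(\beta-1)D^*\log D^*\sim\ell$. Both give the third formula. The claims about $D(x)$ follow from Theorem 1.

In an arbitrary nameless graph, identifying descriptions can be completed as in Section A.3. So at most $2^{1+\binom{D+1}2}$ nodes have $D(x)\le D$. This is $o(N)$ for $D\le(1-\epsilon)\sqrt{2\ell}$.

*The trade off in Section 5.3.* Here $\beta\to1/\alpha$ and $R(D)=\kappa+(\beta-1)\log D+O(1)$. Thus $D^*\to\infty$ and $D^*R(D^*)\sim\ell$. If $\kappa=O(\log\ell)$, then $\log D^*\sim\log\ell$. If $\kappa/\log\ell\to\infty$, then $R(D^*)\sim\kappa$. The formula follows in both cases.

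*Non-identifying descriptions.* Choose $x\in T$ uniformly, and then a uniform set $T'\subseteq T$ of size $2^{A'}$ containing $x$. Call $x$ *exposed* if some description with at most $(1-\epsilon)D'$ descriptors fits $x$ and at most $K$ other nodes of $T$.

Given $G$ and an exposed $x$, that description identifies $x$ within $T'$ with probability at least $1-2/\ell$. But $T'$ is independent of $G$, and $x$ is uniform in $T'$. By Theorem 1(b), such an identification has probability $o(1)$. The expected fraction of exposed nodes is therefore $o(1)$, and Markov's inequality proves Corollary 3. ∎
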